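\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\res}{res}
\begin{document}

\title{How Far from Universal Is Iterative Decoding of Independently
Interleaved Linear Codes for Erasure Correlated Sources?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m\ge2$ erasure correlated sources that are sent over separate
erasure channels to a receiver, which may hold side information. The
transmitters know neither the channels nor the correlation. Each uses a
binary linear code preceded by its own independent uniform interleaver, and
the receiver iterates between the decoders of the individual codes. We ask by
what factor the capacities must exceed the Slepian-Wolf bounds for decoding
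to succeed in every case. In the limit of long blocks, we find the infimum
$\gamma_m$ of such factors exactly. It equals $\e/2$ for two sources and
grows as $(\ln m+\ln\ln m+2+o(1))/\e$. Layered low-density parity-check
(LDPC) codes with peeling decoding attain every larger factor. No ensemble in
the class attains a smaller one, even if the individual decoders are optimal.
The exact converse uses side information and erasure rates close to one. For
a suitable known correlation without side information, the best factor is
still $(1+o(1))(\ln m)/\e$.
\end{abstract}

\section{Introduction}

Suppose that $m$ transmitters observe $k$ symbols each of correlated sources
$U^{(1)},\dots,U^{(m)}$. They encode separately at rate $R$, and transmitter
$i$ is connected to the receiver by a binary erasure channel (BEC) with
erasure rate $\epsilon_i$. The receiver thus obtains $c_i=(1-\epsilon_i)/R$
bits per source symbol from transmitter $i$. It may also hold a side
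information sequence $U^{(0)}$. The capacity region is described by the
Slepian-Wolf conditions \cite{SW}
\begin{equation}\label{eq:sw}
 \sum_{i\in S}c_i\ \ge\
 \mathrm H\bigl((U^{(i)})_{i\in S}\bigm|(U^{(j)})_{j\notin S}\bigr),
 \qquad S\subseteq[m]=\{1,\dots,m\}.
\end{equation}
Independent random linear codes with joint maximum-likelihood (ML) decoding
succeed throughout the interior of this region. Their encoders need no
knowledge of the channels, of the correlation, or of each other.

Yedla, Pfister and Narayanan \cite{YPN09} asked whether iterative decoding
can be universal over the channels. For two erasure correlated sources, they
designed a Luby Transform (LT) ensemble for the symmetric point of the
region, and found that it fails at the corner points. Later constructions do
better by making the two encoders agree on an ordering of the source bits.
Staggered block codes reach the symmetric point and both corners
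\cite{YPN12}, and spatial coupling gives universality for the two-source
erasure problem \cite{YPN11,YJNP}. It is remarked in \cite{YPN11} that
spatially coupled codes do not suffice when their source bits are matched at
random.

This paper returns to the setting of \cite{YPN09}, where the encoders share
no ordering, and asks a quantitative question. \emph{What is the smallest
factor $\gamma$ such that one ensemble can be decoded iteratively whenever
the left side of \eqref{eq:sw} is at least $\gamma$ times the right side?}
The factor measures the worst-case cost of replacing joint ML decoding by
iteration between the individual decoders. We determine it for every $m$.
Here the minimization is over all independently interleaved binary linear
codes, and the worst case is over all erasure channels and all erasure
correlations, including correlation with the side information. The papers
above analyze particular ensembles for two sources. We know of no earlier
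determination of this factor, or of its growth with $m$.

Several of our tools are borrowed. Dividing a source into successively
decoded layers is the source splitting of Rimoldi and Urbanke \cite{RU97}.
Many thin layers, chosen without coordination, have been used for
multiple-access channels in \cite{NESW,CY}. Our converse starts from the area
theorem for extrinsic information transfer (EXIT) functions \cite{AKtB}, in
the spirit of the matching condition \cite{MMU}. Both directions lead to one
variational problem. We solve it with a theorem of Wang and Wang \cite{WW} on
random variables with a constant sum, and our dual solution has the same
shape as their optimal coupling.

\section{System Model for Erasure Correlation of Many Sources}

Fix $m\ge2$ and $R\in(0,1]$. Let $Z_1,\dots,Z_k$ be i.i.d.\ random partitions
of $\{0,1,\dots,m\}$ with law $P$. At time $t$, each block of $Z_t$ is given
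an independent uniform bit, and $U^{(i)}_t$ is the bit of the block
containing $i$. The receiver knows $U^{(0)}$ and, as in \cite{YPN09}, the
sequence $Z$. There is \emph{no side information} if $\{0\}$ is always a
block. The model of \cite{YPN09} is the case $m=2$ with no side information.

For nonempty $A\subseteq[m]$, let $p_A$ be the probability that $A$ is a
block, and put $p(S)=\sum_{A\subseteq S}p_A$. With the entropies conditioned
on $Z$, the conditions \eqref{eq:sw} define the region
\[
 \cR(P)=\Bigl\{c\in[0,\infty)^m:\ \sum_{i\in S}c_i\ge p(S)
 \text{ for all }S\subseteq[m]\Bigr\}.
\]

\subsection{Interleaved Ensembles}

An \emph{interleaved ensemble} specifies, for each $k$, a joint distribution
of binary matrices $G_1,\dots,G_m$, each with $k$ rows and at most $k/R$
columns. Encoder $i$ permutes its source bits by a permutation $\pi_i$ and
multiplies the result by $G_i$. The permutations are uniform, and are
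independent of each other and of everything else. The receiver knows the
matrices and the permutations.

The matrices are arbitrary and may be designed jointly. Whenever the users
draw their codes independently, from distributions that treat all source bits
alike, the ensemble is of this kind. This covers the LT and random linear
ensembles of \cite{YPN09}, as well as punctured systematic LDPC codes with
the source bits in random order.

\subsection{Iterative Decoders}

The \emph{ideal iterative decoder} starts from $U^{(0)}$ and applies the
following rules until neither gives anything new.
\begin{enumerate}
\item A known bit is copied to all members of its block of $Z_t$.
\item A bit of source $i$ becomes known if it is determined by the output of
channel $i$ together with the known bits of source $i$.
\end{enumerate}
The rules are monotone, so the result does not depend on their order. It can
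only improve if more symbols are received or more bits are known at the
start. The \emph{peeling decoder} replaces the second rule by the usual
erasure message passing on a Tanner graph of code $i$. This is the iterative
decoder of \cite{YPN09}, and it never recovers more than the ideal one.

\subsection{Universality within a Factor}

A point $c\in[0,1/R]^m$ is \emph{achievable} for $P$ if the expected fraction
of source bits left unknown by the ideal iterative decoder tends to zero as
$k\to\infty$. An ensemble is \emph{$\gamma$-universal for $P$} if every point
of $\gamma\cR(P)\cap[0,1/R]^m$ is achievable. Below, ``w.h.p.'' means with
probability tending to one as $k\to\infty$. We omit the rounding of block
lengths to integers.

\section{Outline and Summary of Results}

Put $d=m-1$, and let $r$ be the unique solution in $[d,\infty)$ of
\begin{equation}\label{eq:r}
 m\,r\ln r=(r+d)(r-1).
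\end{equation}
Define
\begin{equation}\label{eq:gamma}
 \gamma_m=\frac{r+d}{m}\Bigl(\frac{r}{r+d}\Bigr)^{1/d}
 \exp\Bigl(\frac{2m}{r+d}-1\Bigr).
\end{equation}
Our results are as follows.
\begin{itemize}
\item Section~\ref{sec:design} shows that $\gamma_m$ is the value of a design
problem for layered codes. The solution gives one interleaved ensemble that
is $\gamma$-universal for every $P$ and every $\gamma>\gamma_m$, even under
peeling decoding.
\item Section~\ref{sec:unknown} shows that, for $\gamma<\gamma_m$, no
interleaved ensemble is $\gamma$-universal for every $P$.
\item Section~\ref{sec:known} gives a single law without side information for
which every interleaved ensemble needs a factor of $(1-o(1))(\ln m)/\e$, even
if it is designed for that law.
\end{itemize}
Numerical values appear in Section~\ref{sec:values}, and the proofs are in
the appendices.

\section{Design and Analysis of Layered Codes}\label{sec:design}

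\subsection{Decoding Conditions}

Each user divides its permuted source into many equal layers and encodes them
separately. Suppose that user $j$ has decoded the first fraction $u_j$ of its
layers, for each $j$. The permutations are independent, so a bit in an
undecoded layer of user $i$ is still unknown with probability
\begin{equation}\label{eq:x}
 x_i(u)=\sum_{A\ni i}p_A\prod_{j\in A\setminus\{i\}}(1-u_j).
\end{equation}
Give the layer at position $u\in[0,1)$ a number of channel uses proportional
to $1/a(u)$, where $a$ is a positive function, and let
$\Gamma=\int_0^1du/a(u)$. With good codes for the layers, user $i$ can
advance when $c_i>\Gamma a(u_i)x_i(u)$. Suppose that
\begin{equation}\label{eq:a}
 \sum_{i\in A}a(u_i)\prod_{j\in A\setminus\{i\}}(1-u_j)\le1
 \qquad\text{for all }A\subseteq[m],\ u\in[0,1)^A.
\end{equation}
Let $S=\{i:u_i<1\}$ be the set of unfinished users. For $i\in S$, only sets
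$A\subseteq S$ contribute to \eqref{eq:x}. Therefore
\begin{equation}\label{eq:sum}
 \sum_{i\in S}a(u_i)x_i(u)\le p(S).
\end{equation}
Thus some user can advance whenever $\sum_{i\in S}c_i>\Gamma p(S)$, whatever
the correlation.

\subsection{Optimization of the Protection Profile}

We wish to minimize $\Gamma$ subject to \eqref{eq:a}. Substitute
$1-u=\e^{-\xi}$ and $h(\xi)=\e^{\xi}a(u)$. Then
$\Gamma=\int_0^\infty d\xi/h(\xi)$, and the constraint becomes
$\sum_i h(\xi_i)\le\exp(\sum_i\xi_i)$. For the converse we also need to allow
a different function for each user.

\begin{theorem}\label{thm:var}
Let $h_1,\dots,h_m$ be positive Borel functions on $(0,\infty)$ such that
\begin{equation}\label{eq:h}
 h_1(\xi_1)+\dots+h_m(\xi_m)\le\e^{\xi_1+\dots+\xi_m}
 \qquad\text{for all }\xi_1,\dots,\xi_m>0.
\end{equation}
Then
\[
 \frac1m\sum_{i=1}^m\int_0^\infty\frac{d\xi}{h_i(\xi)}\ \ge\ \gamma_m.
\]
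Equality is attained with $h_1=\dots=h_m=h$, for a function $h$ that is
positive and continuous on $[0,\infty)$ and satisfies $\e^{-\xi}h(\xi)\to1$
as $\xi\to\infty$. Moreover, $\gamma_2=\e/2$ and
$\gamma_m=(\ln m+\ln\ln m+2+o(1))/\e$ as $m\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\subsection{Example}

For two sources, the optimal profile has the parametric form
\[
 1-u=v\,\e^{1-v},\qquad a(u)=\e^{-v},\qquad 0<v\le1.
\]
For $A=\{1,2\}$, condition \eqref{eq:a} is the elementary inequality
$(v_1+v_2)\e^{1-v_1-v_2}\le1$. The cost is
$\Gamma=\int_0^1\e(1-v)\,dv=\e/2$. The first layer receives $\e$ times as
many channel uses as the last.

\subsection{The Achievable Region}

\begin{theorem}\label{thm:ach}
For every $m\ge2$ and $R\in(0,1]$, there is an interleaved ensemble with the
following property. For every law $P$, every $\gamma>\gamma_m$ and every
$c\in\gamma\cR(P)\cap[0,1/R]^m$, the peeling decoder recovers all source bits
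w.h.p. The users draw their codes independently from one distribution, and
the degrees of the Tanner graphs may be taken to grow arbitrarily slowly
with $k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\section{Limits of Interleaved Ensembles}

\subsection{Unknown Correlation}\label{sec:unknown}

For $0<x\le1$, let $P_x$ be the law under which the partition is
$\{\{0\},[m]\}$ with probability $x$, and is a single block otherwise. In
words, all transmitters hold the same file, and the receiver lacks a fraction
$x$ of it. The region $\cR(P_x)$ is given by $\sum_ic_i\ge x$. This family
already forces the full loss.

\begin{theorem}\label{thm:conv}
Let $T>0$. If an interleaved ensemble for $m$ sources is $\gamma$-universal
for $P_x$ for every $x\in[\e^{-T},1]$, then
\[
 \gamma_m\le\Bigl(1+\frac1T\Bigr)\Bigl(\gamma+\frac{2m}{RT}\Bigr).
\]
In particular, if it is $\gamma$-universal for every law, then
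$\gamma\ge\gamma_m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} identify $\gamma_m$ as the exact
threshold, at every rate $R\in(0,1]$. In this worst-case sense, nothing is
gained over layered LDPC codes by using dense matrices, optimal individual
decoders, or a different design for each user.

\subsection{Known Correlation}\label{sec:known}

In \cite{YPN09}, the correlation is known and there is no side information,
so only the channels vary. The leading term of $\gamma_m$ persists under both
restrictions. The reason is that a source with a good channel acts as side
information for the others.

\begin{theorem}\label{thm:known}
Fix $R\in(0,1]$. For every large $m$, there is a law $Q_m$ for $m$ sources,
with no side information, such that every interleaved ensemble that is
$\gamma$-universal for $Q_m$ satisfies
\[
 \gamma\ge\frac{\ln m}{\e}-O(\ln\ln m).
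\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

By Theorem~\ref{thm:ach}, this bound is tight to within $O(\ln\ln m)$.

\section{Comparison of Code Ensembles}\label{sec:values}

Table~\ref{tab} compares $\gamma_m$ with the factors needed by uniformly
random generator matrices. Under $P_x$, the individual decoder of a random
code w.h.p.\ recovers no new bit if $c_i<x$. Hence such codes need a factor
of at least $m$ under iterative decoding. Layering reduces this linear loss
to a logarithmic one, and Theorem~\ref{thm:conv} shows that the remaining
loss cannot be removed within the class.

\begin{table}[h]
\centering
\caption{Worst-case factor over all erasure correlations and channels}
\label{tab}
\begin{tabular}{l|cccc}
Number of sources $m$ & 2 & 3 & 10 & 100\\ \hline
Random codes, joint ML decoding & 1 & 1 & 1 & 1\\
Random codes, ideal iterative decoding & $\ge2$ & $\ge3$ & $\ge10$ & $\ge100$\\
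Best interleaved ensemble, iterative decoding ($\gamma_m$, rounded)
 & 1.36 & 1.57 & 2.16 & 3.17
\end{tabular}
\end{table}

\section{Conclusions and Future Work}

For independently interleaved binary linear codes, the worst-case loss of
iterative decoding over all erasure correlations and channels is the factor
$\gamma_m$ in \eqref{eq:gamma}. The loss is unbounded in the number of
sources, and there are known correlations without side information for which
it remains so. Three questions are left open.
\begin{itemize}
\item For two sources without side information, which is the model of
\cite{YPN09}, our results give only the upper bound $\e/2$. What is the exact
factor for each correlation parameter?
\item The converse uses linearity, which makes every message either certain
or erased. Can nonlinear codes with soft messages beat $\gamma_m$?
\item What replaces $\gamma_m$ for general discrete sources?
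\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

We use the following result of Wang and Wang \cite{WW}, in the form stated in
\cite[Sec.~2.2]{Wang}.

\begin{lem}[\cite{WW}]\label{lem:mix}
Suppose that a probability distribution has a monotone density on its support
$[\alpha,\beta]$, and that its mean lies in
$[\alpha+(\beta-\alpha)/m,\ \beta-(\beta-\alpha)/m]$. Then there are $m$
random variables, each with this distribution, whose sum is constant.
\end{lem}

\emph{Definition of $h$.}
The function $(z+d)(z-1)/z-m\ln z$ vanishes at $z=1$, has derivative
$(z-1)(z-d)/z^2$, and tends to infinity. So it has exactly one zero $r$ in
$[d,\infty)$. Put $\kappa=1/(m\gamma_m)$. For $z\ge r$, define
\begin{align*}
 \xi_-(z)&=\frac1d\ln\frac{z+d}{z}-\frac1{z+d},
 & h(\xi_-(z))&=\frac{\kappa(z+d)}{z},\\
 \xi_+(z)&=\ln\bigl(\kappa(z+d)\bigr)+\frac d{z+d},
 & h(\xi_+(z))&=\kappa(z+d).
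\end{align*}
We have $\xi_-'(z)=-d/(z(z+d)^2)$ and $\xi_+'(z)=z/(z+d)^2$. Thus $\xi_-$
decreases from $\alpha=\xi_-(r)$ to $0$, and $\xi_+$ increases from
$\beta=\xi_+(r)$ to $\infty$. By \eqref{eq:gamma},
\[
 \ln\bigl(\kappa(r+d)\bigr)=\frac1d\ln\frac{r+d}{r}+1-\frac{2m}{r+d},
 \qquad\text{so}\qquad \beta-\alpha=\frac{r-1}{r+d}\ge0.
\]
Set $h(0)=\kappa$, and let $h$ be affine on $[\alpha,\beta]$. If $m=2$, then
$r=1$, this interval is a point, and the two values given to $h$ there agree.
In all cases $h$ is positive and continuous. At $\xi=\xi_+(z)$ we have
$\e^{-\xi}h(\xi)=\e^{-d/(z+d)}$, which tends to $1$.

Write $D(z)=\kappa(z+d)^2/z$. Direct calculation gives
\begin{equation}\label{eq:contact}
 h'(\xi_-)=h'(\xi_+)=d\,h(\xi_-)+h(\xi_+)=\exp(d\,\xi_-+\xi_+)=D(z),
\end{equation}
and $h(\beta)-h(\alpha)=D(r)(\beta-\alpha)$. The function $D$ is strictly
increasing on $[d,\infty)$. Hence $h$ is continuously differentiable on
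$(0,\infty)$, concave on $[0,\beta]$ and strictly convex on $[\beta,\infty)$,
and $h'(0+)=\infty$.

\emph{Feasibility.}
Fix $\Sigma>0$, and maximize $\sum_ih(\xi_i)$ over $\xi_i\ge0$ with
$\sum_i\xi_i=\Sigma$. At a maximizer all coordinates are positive, because
$h'(0+)=\infty$. So all the derivatives $h'(\xi_i)$ are equal. By strict
convexity, at most one coordinate exceeds $\beta$.

If one coordinate is $\xi_+(z)$ with $z>r$, then all the others equal
$\xi_-(z)$. In this case the maximum is $\e^\Sigma$, by \eqref{eq:contact}.
Otherwise all coordinates lie in $[0,\beta]$, where $h$ lies below its
tangent at $\alpha$. This tangent agrees with $h$ on $[\alpha,\beta]$. Using
\eqref{eq:contact} at $z=r$, we get
\begin{equation}\label{eq:tangent}
 \sum_ih(\xi_i)\le D(r)\bigl(1+\Sigma-\ln D(r)\bigr)\le\e^\Sigma.
\end{equation}
Thus $h$ satisfies \eqref{eq:h}. Note that both inequalities in
\eqref{eq:tangent} are equalities at every point of $[\alpha,\beta]^m$ whose
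coordinates sum to $d\alpha+\beta$.

\emph{The value.}
The intervals $(0,\alpha)$ and $(\beta,\infty)$ together contribute
\[
 \int_r^\infty\Bigl(\frac{d}{\kappa(z+d)^3}+\frac{z}{\kappa(z+d)^3}\Bigr)dz
 =\frac1{\kappa(r+d)}
\]
to $\int d\xi/h$. The interval $[\alpha,\beta]$ contributes $(\ln r)/D(r)$,
which equals $(r-1)/(\kappa m(r+d))$ by \eqref{eq:r}. The total is
$1/(\kappa m)=\gamma_m$.

\emph{Optimality.}
We construct a measure $\mu$ on $(0,\infty)^m$ whose marginals all equal
$d\xi/h(\xi)^2$, and which is carried by the set where
$\sum_ih(\xi_i)=\exp(\sum_i\xi_i)$. Put $w(z)=z/(\kappa^2(z+d)^4)$. Then
\[
 \frac{\xi_+'(z)}{h(\xi_+(z))^2}=w(z),\qquad
 \frac{|\xi_-'(z)|}{h(\xi_-(z))^2}=(m-1)\,w(z).
\]
For each $j\in[m]$, place the measure $w(z)\,dz$, $z>r$, on the curve whose
$j$th coordinate is $\xi_+(z)$ and whose other coordinates are $\xi_-(z)$.
These $m$ curves lie in the required set by \eqref{eq:contact}. Together they
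supply the required marginals outside $[\alpha,\beta]$.

If $m\ge3$, the interval $[\alpha,\beta]$ remains. Consider the probability
density proportional to $h^{-2}$ on it, which is decreasing. Under this
density, by \eqref{eq:r}, the mean of $h$ is
\[
 \frac{\ln r}{1/h(\alpha)-1/h(\beta)}
 =h(\alpha)\frac{r\ln r}{r-1}
 =h(\alpha)\frac{r+d}{m}
 =\frac{(m-1)h(\alpha)+h(\beta)}{m}.
\]
Since $h$ is affine here, the mean of $\xi$ is $\alpha+(\beta-\alpha)/m$.
Lemma~\ref{lem:mix} gives a coupling of $m$ copies whose sum is
$(m-1)\alpha+\beta$. Equality holds in \eqref{eq:tangent} on its support.
Adding the appropriate multiple of this coupling completes $\mu$.

Now let $h_1,\dots,h_m$ satisfy \eqref{eq:h}. Then
\[
 \sum_i\int\frac{h_i}{h^2}\,d\xi=\int\sum_ih_i(\xi_i)\,d\mu
 \le\int\sum_ih(\xi_i)\,d\mu=m\gamma_m.
\]
Since $1/h_i\ge2/h-h_i/h^2$, it follows that
$\sum_i\int d\xi/h_i\ge m\gamma_m$.

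\emph{Evaluation.}
For $m=2$ we have $r=1$, and \eqref{eq:gamma} gives $\e/2$. For large $m$,
put $q=(r+d)/m$. Since $r\ge d\to\infty$, equation \eqref{eq:r} gives
$q=\ln r+o(1)\to\infty$. Also $r=m(q-1)+1$, so $q=\ln m+\ln q+o(1)$, and
hence $q=\ln m+\ln\ln m+o(1)$. Finally,
$\gamma_m=q\,\e^{2/q-1}(1+O(1/m))=(q+2+o(1))/\e$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We use the existence of capacity-approaching LDPC codes for the BEC
\cite{LMSS,MCT}, in the following form. For $0<\rho<\rho'<1$, there are
binary linear codes of every large length $n$ and dimension at least
$\rho n$, with Tanner graphs of bounded degree, for which peeling w.h.p.\
recovers the codeword from a uniformly random set of $\rho'n$ positions. The
next lemma turns them into codes for one layer.

\begin{lem}\label{lem:layer}
Fix $0<\eta\le b$. There are random linear encoders with $K$ inputs, $bK$
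outputs and Tanner graphs of bounded degree that have the following property.
Suppose that a set of at least $(1-x)K$ inputs, chosen independently of the
encoder and the channel, is known. Suppose also that the outputs pass through
a BEC$(\epsilon)$ with $(1-\epsilon)b\ge x+\eta$. Then peeling recovers all
inputs with probability tending to one as $K\to\infty$, uniformly in
$x\in[0,1]$ and $\epsilon$.
\end{lem}

\begin{proof}
Put $\theta=\eta^2/(8b)\le\eta/8$. Take an LDPC code of length
$(1+b-\eta/4)K$ and dimension at least $K$ that is decoded w.h.p.\ from
$(1+\theta)K$ random positions. Order its positions uniformly at random.
Associate the first $K$ positions with the inputs, and transmit the rest.

W.h.p.\ the first $(1+\theta)K$ positions determine the codeword. In that
case the first $K$ positions include $(1-\theta)K$ linearly independent ones.
(Otherwise use the zero encoder and count a failure.) Map the input linearly
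to a codeword that agrees with it on these independent positions. At each of
the other $\theta K$ input positions, define a correction bit as the sum of
the input bit and the codeword bit. Send the correction bits with a second,
systematically encoded LDPC code of length $\eta K/4$. The rate needed is
$\eta/(2b)$, while $1-\epsilon\ge\eta/b$. So this code can be chosen to be
decoded w.h.p. The Tanner graph consists of the two LDPC graphs and one check
of degree two or three for each input.

Once the correction bits are known, each known input reveals one position of
the first code. W.h.p.\ the number of known positions is then at least
\[
 (1-x)K+(1-\epsilon)(b-\eta/4)K-o(K)\ge(1+3\eta/4)K-o(K).
\]
Because of the random ordering, this set of positions is uniform given its
size. So peeling w.h.p.\ recovers the codeword, and then all the inputs.
\end{proof}

Let $h$ be the optimizer of Theorem~\ref{thm:var}, and put
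$a(u)=(1-u)h(-\ln(1-u))$. This extends to a positive continuous function on
$[0,1]$, and $\int_0^1du/a(u)=\gamma_m$. Letting $\xi_j\to0$ for $j\notin A$
in \eqref{eq:h} gives \eqref{eq:a}. In particular, $a\le1$.

Say that $(P,c)$ has \emph{margin} $\delta>0$ if
$\sum_{i\in S}c_i\ge\gamma_mp(S)+\delta$ for every $S$ with $p(S)>0$. Fix
$\delta$, and choose $N$ so large that
\[
 \Gamma=\frac1N\sum_{l=0}^{N-1}\frac1{a(l/N)}\le\gamma_m+\frac{\delta}{2m}.
\]
Put $b_l=1/(R\Gamma a(l/N))$, and choose $0<\eta\le\min_lb_l$ with
$2m\eta\Gamma\le\delta/2$. Each user divides its permuted source into $N$
layers of $k/N$ bits. It encodes layer $l$ by an independent copy of the
encoder of Lemma~\ref{lem:layer} with parameters $b_l$ and $\eta$. This takes
$\sum_lb_lk/N=k/R$ channel uses.

Given $(P,c)$ with margin $\delta$, define a deterministic schedule. Start
from $u=0$, and increase $u_i$ by $1/N$ for some user $i$ with
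\[
 u_i<1\quad\text{and}\quad c_i\ge\Gamma a(u_i)\bigl(x_i(u)+2\eta\bigr),
\]
for as long as there is such a user. At the end, let $S=\{i:u_i<1\}$. If $S$
is nonempty, then \eqref{eq:sum} and $p(S)\le m$ give
\[
 \sum_{i\in S}c_i<\Gamma p(S)+2m\eta\Gamma\le\gamma_mp(S)+\delta.
\]
Hence $p(S)=0$. So, almost surely, every block contains $0$ or a user whose
layers are all scheduled. Decoding the scheduled layers therefore recovers
every bit.

Consider one step of the schedule, taken by user $i$ in state $u$. Call a
time $t$ \emph{covered} if the block of $i$ in $Z_t$ contains $0$, or
contains a user $j\ne i$ that places $t$ in one of its first $Nu_j$ layers.
The covered set is independent of the permutation, the encoders and the
channel of user $i$. By Chebyshev's inequality, w.h.p.\ the uncovered
fraction of the current layer is at most $x_i(u)+\eta$, uniformly in $P$.
Since $(1-\epsilon_i)b_{Nu_i}\ge x_i(u)+2\eta$, Lemma~\ref{lem:layer} shows
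that the layer can w.h.p.\ be decoded from its covered bits. There are at
most $mN$ steps, so w.h.p.\ this holds for all of them. By induction on the
steps, the covered bits are then known when they are needed.

For each $\delta$, we thus have an ensemble of bounded degree whose failure
probability tends to zero uniformly over all $(P,c)$ with margin $\delta$.
Letting $\delta=\delta_k$ tend to zero slowly enough gives one ensemble that
succeeds for every pair with a positive margin. Every $c\in\gamma\cR(P)$ with
$\gamma>\gamma_m$ has a positive margin, because there are only finitely many
sets $S$. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\emph{Fixing the matrices.}
List the rational pairs $(x,c)\in[\e^{-T},1]\times[0,1/R]^m$ with
$\sum_ic_i\ge\gamma x$. Let $f_l$ be the expected fraction of unknown bits
for the $l$th pair, conditional on the matrices. By hypothesis,
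$\mathbb E\sum_l2^{-l}f_l\to0$. So we can fix matrices, for each $k$, for
which every $f_l$ tends to zero. By monotonicity, these matrices have the
following property:
\begin{equation}\label{eq:success}
 c\text{ is achievable for }P_x\text{ whenever }x\in[\e^{-T},1]
 \text{ and }\sum_ic_i>\gamma x.
\end{equation}

\emph{EXIT functions.}
For a set $E$ of rows of $G_i$, consider the space of row vectors that are
supported in $E$ and annihilate all received columns. Let $\nu_i(E)$ be its
dimension, and let $\res_i(E)$ be the union of the supports of its vectors.
If $E$ is the set of unknown inputs, then decoder $i$ recovers exactly
$E\setminus\res_i(E)$. The map $\res_i$ is monotone and idempotent.

Give the rows of each matrix independent uniform labels in $[0,1]$, and let
$F_i(s)$ be the set of rows of $G_i$ with label less than $s$. Put
$H_{i,k}(s,c)=\mathbb E\,\nu_i(F_i(s))/k$, where the channel has erasure rate
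$1-Rc$. Changing one label or one erasure changes $\nu_i(F_i(s))$ by at most
one. Hence $H_{i,k}$ is $1$-Lipschitz in each variable, and
$\nu_i(F_i(s))=kH_{i,k}(s,c)+o(k)$ w.h.p. The function $H_{i,k}$ is
nondecreasing in $s$. It is also convex in $s$, because $\nu_i(E)$ equals
$|E|$ minus a rank function and is therefore supermodular.

Pass to a subsequence of $k$ along which each $H_{i,k}$ converges uniformly
to a limit $H_i$. Let $y_i(s,c)\in[0,1]$ be the right derivative of $H_i$ in
$s$. It is nondecreasing in $s$, and $y_i(s,0)=1$. Since $H_i(0,c)=0$ and
$H_i(1,c)\ge1-c$, we have the area bound
\begin{equation}\label{eq:area}
 \int_0^1\bigl(1-y_i(s,c)\bigr)\,ds\le c.
\end{equation}

Density evolution is usually justified for sparse graphs and a bounded number
of iterations. The next lemma gives the half of it that we need, without
either assumption.

\begin{lem}\label{lem:stall}
Let $\xi_1,\dots,\xi_m>0$, $\sigma_i=\sum_{j\ne i}\xi_j$ and $0<x<x'\le1$.
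Suppose that $y_i(x\e^{-\sigma_i},c_i)>\e^{-\xi_i}$ for every $i$. Then $c$
is not achievable for $P_{x'}$.
\end{lem}

\begin{proof}
Write $s_i=x\e^{-\sigma_i}$ and $y_i=y_i(s_i,c_i)$. Fix $s\in(s_i,1]$. The
space that defines $\nu_i(F_i(s_i))$ is obtained from the one for $F_i(s)$ by
setting the coordinates in $\res_i(F_i(s))\setminus F_i(s_i)$ to zero. So, by
concentration and convexity, w.h.p.
\[
 |\res_i(F_i(s))\setminus F_i(s_i)|\ge\nu_i(F_i(s))-\nu_i(F_i(s_i))
 \ge k(s-s_i)y_i-o(k).
\]
Given $F_i(s)$ and the erasures, the left side is binomial with parameters
$|\res_i(F_i(s))|$ and $1-s_i/s$. Hence, w.h.p.,
\begin{equation}\label{eq:res}
 |\res_i(F_i(s))|\ge ks\,y_i-o(k).
\end{equation}
The left side is monotone in $s$. By using finer and finer finite grids, we
see that \eqref{eq:res} holds uniformly over $s\in[s',1]$, for any fixed
$s'>s_i$.

Now run the decoder for $P_{x'}$ one bit at a time. Let $\ell$ be the current
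number of unknown file bits, and let $E_i$ be the corresponding set of rows
of $G_i$. Initially $\ell=\ell_0$ is binomial with parameters $k$ and $x'$,
and the $E_i$ are independent uniform sets of that size. In each step, a
fixed rule selects a user $j$ and a row in $E_j\setminus\res_j(E_j)$. That
row is removed from $E_j$, and the rows carrying the same file bit are
removed from the other sets. Expose the permutations only on the known file
bits. Their restrictions to the unknown bits remain independent uniform
bijections onto the sets $E_i$. So, given the past, the rows removed from the
sets $E_i$ with $i\ne j$ are independent and uniform.

We may therefore generate the process $(E_1,\dots,E_m)$ from the labels.
Initially, let $E_i$ consist of the $\ell_0$ rows with the smallest labels,
and let $\lambda_i$ be the next label (or $1$ if $\ell_0=k$). When a user
other than $i$ is selected, remove the row of $E_i$ with the largest label,
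and set $\lambda_i$ to that label. When $i$ is selected, leave $\lambda_i$
unchanged. Condition on the erasures and on the history of the sets and of
the $\lambda_i$. By induction, the labels in each $E_i$ are then independent
and uniform on $[0,\lambda_i]$, independently over $i$. Thus the removals
have the correct law.

At every time,
\begin{equation}\label{eq:contain}
 \res_i(F_i(\lambda_i))\subseteq E_i.
\end{equation}
To see this, fix a time and let $K$ be the left side. The initial set $E_i$
contains $K$. Up to the fixed time, the steps of other users remove only rows
with labels at least $\lambda_i$, and these are not in $K$. A step of user
$i$ removes a row outside $\res_i(E_i)$, and
$\res_i(E_i)\supseteq\res_i(K)=K$ as long as $E_i\supseteq K$.

Let $\zeta_j$ start at zero and increase by $1/\ell$ whenever user $j$ is
selected, where $\ell$ is the size before the step. Stop the process when the
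decoder halts or when $\zeta_i\ge\xi_i$ for some $i$. Since
$\sum_j\zeta_j=\sum_{l=\ell+1}^{\ell_0}1/l$ stays bounded, w.h.p.\ we have
\begin{equation}\label{eq:ell}
 \ell=(1+o(1))\,kx'\exp\Bigl(-\sum_j\zeta_j\Bigr)=\Omega(k)
\end{equation}
throughout the stopped process. In a step of another user, $\ln\lambda_i$
decreases by an exponential random variable of mean $1/\ell$. So
$\ln\lambda_i+\sum_{j\ne i}\zeta_j$ is a martingale. Given
$\ell_0\ge kx'/2$, its conditional variances sum to $O(1/k)$. Its initial
value is $\ln x'+o(1)$ w.h.p. By Doob's inequality, w.h.p.
\begin{equation}\label{eq:lambda}
 \lambda_i=(1+o(1))\,x'\exp\Bigl(-\sum_{j\ne i}\zeta_j\Bigr)
\end{equation}
throughout the stopped process.

Suppose that these estimates hold and that the process stops with
$\zeta_i\ge\xi_i$. Then $\zeta_j<\xi_j$ for all $j\ne i$. So
$\lambda_i\ge x'\e^{-\sigma_i}-o(1)$, which exceeds $s_i$ by a constant. By
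\eqref{eq:res} and \eqref{eq:contain}, $\ell\ge k\lambda_iy_i-o(k)$. By
\eqref{eq:ell} and \eqref{eq:lambda},
$\ell\le k\lambda_i\e^{-\xi_i}+o(k)$. This contradicts $y_i>\e^{-\xi_i}$.
Hence, w.h.p.\ along our subsequence, the decoder halts first, and it leaves
$\Omega(k)$ bits unknown.
\end{proof}

\emph{Two inequalities.}
For $\xi>0$ and $0<s<1$, define
\[
 C_i(\xi,s)=\sup\{c\in[0,1/R]:\ y_i(s,c)>\e^{-\xi}\}.
\]
This function is nondecreasing in both variables, and hence measurable.
Combining Lemma~\ref{lem:stall} with \eqref{eq:success}, and letting
$x'\downarrow x$, gives
\begin{equation}\label{eq:I}
 \sum_iC_i(\xi_i,x\e^{-\sigma_i})\le\gamma x
 \qquad\text{for all }x\in[\e^{-T},1)\text{ and }\xi_1,\dots,\xi_m>0.
\end{equation}
Next, let $c\in(0,1]$. If $C_i(\xi,s)<c$, then $y_i(s,c)\le\e^{-\xi}$. Also,
$1-y=\int_0^\infty\ind\{y\le\e^{-\xi}\}\e^{-\xi}d\xi$ for $y\in[0,1]$. So
\eqref{eq:area} gives
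\begin{equation}\label{eq:II}
 \int_0^\infty\!\!\int_0^1\ind\{C_i(\xi,s)<c\}\,\e^{-\xi}\,ds\,d\xi\le c.
\end{equation}

\emph{Averaging over scales.}
A code may behave differently at different values of $c$. We remove this
freedom by averaging on a logarithmic scale. Put
\[
 a_i(\xi)=\frac1T\int_{\e^{-T}}^1\frac{C_i(\xi,s)+\e^{-T}}{s^2}\,ds>0.
\]
Integrate \eqref{eq:II} against $dc/c^2$ over $[\e^{-T},1]$. For every
$C\ge0$ we have $\int_{\e^{-T}}^1\ind\{C<c\}\,dc/c^2\ge1/(C+\e^{-T})-1$.
Therefore
\[
 \int_0^\infty\e^{-\xi}\int_0^1\frac{ds}{C_i(\xi,s)+\e^{-T}}\,d\xi\le T+1.
\]
By the Cauchy-Schwarz inequality on $[\e^{-T},1]$, the inner integral is at
least $T/a_i(\xi)$. Hence
\begin{equation}\label{eq:III}
 \int_0^\infty\frac{\e^{-\xi}}{a_i(\xi)}\,d\xi\le1+\frac1T.
\end{equation}

Now integrate \eqref{eq:I} against $dx/x^2$ over $[\e^{-T},1)$. The right
side gives $\gamma T$. With $s=x\e^{-\sigma_i}$, the $i$th term on the left
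gives
\[
 \e^{-\sigma_i}\int_{\e^{-T-\sigma_i}}^{\e^{-\sigma_i}}
 \frac{C_i(\xi_i,s)}{s^2}\,ds
 \ \ge\ \e^{-\sigma_i}\Bigl(\int_{\e^{-T}}^1\frac{C_i(\xi_i,s)}{s^2}\,ds
 -\int_{\e^{-\sigma_i}}^1\frac{ds}{Rs^2}\Bigr)
 \ \ge\ T\e^{-\sigma_i}a_i(\xi_i)-1-\frac1R.
\]
Thus $\sum_i\e^{-\sigma_i}a_i(\xi_i)\le\gamma'$, where
$\gamma'=\gamma+2m/(RT)$. This says that the functions
$h_i(\xi)=\e^\xi a_i(\xi)/\gamma'$ satisfy \eqref{eq:h}. They are monotone,
and hence Borel. By \eqref{eq:III}, $\int d\xi/h_i\le(1+1/T)\gamma'$ for each
$i$. Theorem~\ref{thm:var} now gives $\gamma_m\le(1+1/T)\gamma'$. The last
assertion of the theorem follows by letting $T\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

Put
\[
 M=\Bigl\lfloor\frac m{\ln^4m}\Bigr\rfloor,\qquad \delta=\frac1{\ln m},\qquad
 J=\Bigl\lceil\frac M\delta\Bigr\rceil,\qquad
 x_j=\e^{-j\delta}\quad(0\le j\le J).
\]
Since $\lceil\gamma_m\rceil(J+1)=O(m/\ln^2m)$, for large $m$ we can divide
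the sources $M+1,\dots,m$ into groups $B_0,\dots,B_J$, each of size at least
$\gamma_m$. At each time, draw two independent uniform bits $V$ and $W$, and
an independent uniform $\omega\in[0,1]$. The sources in $[M]$ observe $V$.
The sources in $B_j$ observe $W$ if $\omega\le x_j$, and $V$ otherwise. The
blocks are $\{0\}$, the set of observers of $V$, and the set of observers of
$W$. This defines $Q_m$.

Suppose that an ensemble is $\gamma$-universal for $Q_m$. We may assume that
$\gamma\le\gamma_m$. Fix $j$. The observers of $W$ always include $B_0$. The
observers of $V$ always include $[M]$, and they include $B_j$ when
$\omega>x_j$. Hence
\[
 p(S)\le\ind\{S\supseteq B_0\}+x_j\ind\{S\supseteq[M]\}
 +(1-x_j)\ind\{S\supseteq B_j\},
\]
where the last term vanishes if $j=0$. Choose any
$c_1,\dots,c_M\in[0,1/R]$ with sum at least $\gamma x_j$. Put $c_i=1/R\ge1$
on $B_0\cup B_j$, and $c_i=0$ on the other groups. The bound on $p(S)$ shows
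that $c\in\gamma\cR(Q_m)$, so $c$ is achievable.

It remains achievable if the sources in $B_0\cup B_j$ are revealed to the
decoder. The unknown bits are then the values of $V$ at the times with
$\omega\le x_j$. No decoder outside $[M]$ can contribute, because each one
either knows its whole source or has received nothing. What is left is
exactly the decoding problem $P_{x_j}$ for the first $M$ encoders. These
encoders are therefore $\gamma$-universal for every $P_{x_j}$.

For each $x\in[\e^{-M},1]$ there is a $j$ with $x\le x_j\le\e^\delta x$. By
monotonicity, the first $M$ encoders are $\gamma\e^\delta$-universal for
$P_x$. Theorem~\ref{thm:conv}, applied to $M$ sources with $T=M$, gives
\[
 \gamma_M\le\Bigl(1+\frac1M\Bigr)\Bigl(\gamma\e^{1/\ln m}+\frac2R\Bigr).
\]
By Theorem~\ref{thm:var}, $\gamma_M=(\ln m)/\e-O(\ln\ln m)$, and the result
follows. \qed

\begin{thebibliography}{99}

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
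information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19,
pp.~471--480, 1973.

\bibitem{YPN09} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Can iterative
decoding for erasure correlated sources be universal?'' in \emph{Proc. 47th
Allerton Conf.}, 2009, arXiv:0910.1123.

\bibitem{YPN12} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Code design
for the noisy Slepian-Wolf problem,'' arXiv:1201.0409, 2012.

\bibitem{YPN11} A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Universality
for the noisy Slepian-Wolf problem via spatial coupling,'' arXiv:1105.6374,
2011.

\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A
simple proof of threshold saturation for coupled vector recursions,''
arXiv:1208.4080, 2012.

\bibitem{RU97} B.~Rimoldi and R.~Urbanke, ``Asynchronous Slepian-Wolf coding
via source-splitting,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 1997.

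\bibitem{NESW} U.~Niesen, U.~Erez, D.~Shah, and G.~W. Wornell, ``Rateless
codes for the Gaussian multiple access channel,'' in \emph{Proc. IEEE
Globecom}, 2006.

\bibitem{CY} J.~Cao and E.~M. Yeh, ``Asymptotically optimal multiple-access
communication via distributed rate splitting,'' \emph{IEEE Trans. Inform.
Theory}, vol.~53, 2007.

\bibitem{AKtB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic
information transfer functions: Model and erasure channel properties,''
\emph{IEEE Trans. Inform. Theory}, vol.~50, pp.~2657--2673, 2004.

\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Why we can not
surpass capacity: The matching condition,'' arXiv:cs/0510045, 2005.

\bibitem{WW} B.~Wang and R.~Wang, ``The complete mixability and convex
minimization problems with monotone marginal densities,'' \emph{J.
Multivariate Anal.}, vol.~102, pp.~1344--1360, 2011.

\bibitem{Wang} R.~Wang, ``Current open questions in complete mixability,''
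\emph{Probab. Surveys}, vol.~12, 2015, arXiv:1411.6190.

\bibitem{LMSS} M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A.
Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inform.
Theory}, vol.~47, pp.~569--584, 2001.

\bibitem{MCT} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}.
Cambridge University Press, 2008.

\end{thebibliography}
\end{document}
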